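\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\QED}{\hfill Q.E.D.\medskip}

\begin{document}

\title{{\LARGE\bf A Graph Criterion for the Admission Control Paradox
in Multiclass Queueing Networks with Priority Service}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rejecting jobs can destabilize a multiclass queueing network. For
Markovian networks with preemptive static priorities, we trace this
paradox to a directed graph determined by the routing and the priorities
alone. If no cycle of the graph meets two stations, the network is
stable under every admission policy whenever all traffic intensities are
below one. This remains true when regulator stations with cross traffic
and rework are added. For fixed routes the converse holds: if some cycle
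meets two stations, these additions and suitable rates give a network
that is stable when all jobs are admitted, but transient under a
queue-dependent admission rule. If, moreover, every station revisited by
a route serves only two classes, the graph also decides whether the
unmodified network is stable for all subcritical rates.
\end{abstract}

\section{Introduction}

Production and communication systems are often controlled at two levels.
A central controller decides which jobs to accept, and each station
serves the accepted jobs according to its own priority list. One would
like to know that the central controller cannot do serious harm by
turning work away. Ye (2006) showed that it can. He inserted stations
carrying cross traffic into the network of Kumar and Seidman (1990) and
Rybko and Stolyar (1992), and obtained a network that is stable under
heavy cross traffic and unstable under light cross traffic. Related
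paradoxes for routing and for service rates are due to Cohen and Kelly
(1990) and Dumas (1997). Ye left open how the admission paradox can be
detected and how it can be remedied.

For given rates, stability is hard to determine. There are sufficient
tests, such as those of Chen and Zhang (2000) and Zhao, Gurvich and
Hasenbein (2023), but Gamarnik and Katz (2009) proved the problem
undecidable for a deterministic model that allows finite buffers. We
therefore ask a structural question: which combinations of routes and
priorities exclude the paradox {\it whatever the rates are}? Questions
of this type were answered for the Braess paradox by Milchtaich (2006)
and for adversarial packet routing by Andrews et al.\ (2001).

For priority networks, several separate families are known to be stable
at all subcritical rates. They include single stations, Jackson networks
and feedforward networks (Dai 1995), and re-entrant lines under
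first-buffer-first-served (FBFS) or last-buffer-first-served (LBFS)
priorities (Lu and Kumar 1991, Dai and Weiss 1996); see also Chen and
Yao (1996). In the other direction, instability has been derived from
sets of classes that cannot be served simultaneously (Dumas 1997,
Hasenbein 1997, Dai and Vande Vate 2000) and from positive feedback
loops (Lin et al.\ 2003). We know of no earlier structural criterion for
priority rules in which the two directions meet.

We give such a criterion in terms of a {\it starvation graph}, which
records when one class can hold up the supply of another without holding
up its own. Call a cycle of this graph {\it mixed} if it meets at least
two stations. For Poisson arrivals, exponential services and preemptive
priorities, we prove three results.
\begin{itemize}
\item Without a mixed cycle, every subcritical network is stable under
every admission policy. The routing may be any Markov routing, and all
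the families named above are special cases.
\item For fixed routes, every mixed cycle produces a paradox. Here we
modify the network as Ye did, allow in addition that operations be
repeated, choose the rates, and let admission depend on queue lengths.
\item Suppose also that every station revisited by a route serves only
two classes. Then the unmodified network is stable for all subcritical
rates if and only if the graph is acyclic. Otherwise Ye's modification
gives a paradox with constant arrival rates.
\end{itemize}

Section 2 contains the model, the graph and the precise statements. The
proofs are in Section 3, and Section 4 discusses what remains open.

\section{The Starvation Graph and Main Results} \label{sec-main}

There are $K$ job classes, and class $k$ is served at the single-server
station $\sigma(k)$. Class $k$ jobs are offered from outside in a
Poisson stream of rate $\alpha_k\ge0$ and have exponential service times
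with mean $m_k>0$. After service, a class $k$ job moves to class $\ell$
with probability $p_{k\ell}$ and otherwise leaves. All these primitives
are independent, and $P=(p_{k\ell})$ has spectral radius less than one.
Each station is non-idling and uses a strict preemptive priority order.
We write $\ell\succ k$ if $\sigma(\ell)=\sigma(k)$ and $\ell$ has the
higher priority, and we put $H_k=\{\ell:\ell\succeq k\}$. Let
$$\lambda=(I-P')^{-1}\alpha,\qquad
  \rho_j=\sum_{k:\sigma(k)=j}\lambda_km_k .$$
The network is {\it subcritical} if $\rho_j<1$ for every station $j$.

An {\it admission policy} accepts or rejects each offered job on the
basis of the past, possibly with randomization. Lowering the arrival
rates is a special case, and $\rho$ always refers to the offered rates.
A policy is {\it stationary} if its decision is a function of the class
of the job and the current queue length vector $Q(t)$. With $\|\cdot\|$
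the $\ell^1$ norm, the network is {\it stable} under a policy if
$$L=\limsup_{t\to\infty}\frac1t\int_0^tE\|Q(s)\|\,ds<\infty$$
for every initial state. Under a stationary policy, $Q$ is a Markov
chain in which every state leads to the empty state, so stability
implies that the empty state is positive recurrent. A subcritical
network is {\it paradoxical} if it is stable when all jobs are admitted
but not under some other admission policy.

A {\it layout} consists of the classes, their stations, the priorities,
and a set of permitted transitions $k\to\ell$. A network has this layout
if $p_{k\ell}>0$ only for permitted transitions. A {\it path} is a
sequence of classes joined by permitted transitions; it may repeat
classes or consist of one class. The {\it starvation graph} $\Gamma$ has
the classes as vertices, and it has an arc $\ell\Rightarrow j$ when
\begin{center}
there is a path from some class $k\prec\ell$ to $j$ that does not
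contain $\ell$.
\end{center}
Thus $\Gamma$ has no loops, and $\ell\succ j$ implies
$\ell\Rightarrow j$. A directed cycle of $\Gamma$ is {\it mixed} if its
classes are not all at one station. There is no mixed cycle exactly when
each strongly connected component of $\Gamma$ lies within one station.
With one graph search per class, this can be checked in $O(K^3)$ steps.

\begin{thm} \label{thm-safe}
If the starvation graph of a layout has no mixed cycle, then every
subcritical network with that layout is stable under every admission
policy.
\end{thm}

In a re-entrant line, all arcs point downstream under FBFS and all arcs
point upstream under LBFS, so $\Gamma$ is acyclic in both cases. In a
feedforward network no arc leads to an earlier station. If at most one
station has several classes, only its classes have outgoing arcs. The
theorem also covers rules outside these families. For example, let the
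classes $1,\dots,7$ of a line visit the stations $A,B,A,B,A,C,A$, with
$5\succ7\succ3\succ1$ and $4\succ2$. The only cycle is
$5\Rightarrow7\Rightarrow5$, and it is not mixed. In contrast, the
Lu--Kumar line visits $A,B,B,A$ with $4\succ1$ and $2\succ3$, and it has
the mixed cycle $2\Rightarrow4\Rightarrow2$.

To state the converse, we extend the construction of Ye (2006). A {\it
modified network} of a layout has, for every class $k$, a new {\it
regulator} station with two classes $k''\succ k'$. Class $k''$ is {\it
cross traffic}, which comes from outside and leaves after one service.
Jobs bound for class $k$ are first served in class $k'$. After service
in class $k$, a job returns to $k'$ with a {\it rework probability}
$p\in[0,1)$, and otherwise proceeds as before. All rates are arbitrary.
Ye's regulators correspond to $p=0$.

The modification creates no mixed cycle. Indeed, in the new starvation
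graph $k'$ has no outgoing arc and $k''$ has no incoming arc. An arc
between two original classes was already an arc of $\Gamma$, as one sees
by deleting regulators and repetitions from its path. Hence Theorem
\ref{thm-safe} applies to the modified networks too.

A layout has {\it fixed routes} if its classes are partitioned into
sequences, and each job enters at the start of a sequence and follows it
to the end. A route may visit a station any number of times.

\begin{thm} \label{thm-paradox}
If a layout with fixed routes has a mixed cycle, then it has a
subcritical modified network with the following two properties.

\noindent (1) The network is stable when all jobs are admitted.

\noindent (2) Under some stationary policy that rejects only cross
traffic, $\|Q(t)\|\to\infty$ almost surely from every initial state.
\end{thm}

Together, the two theorems give the following characterization.

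\begin{cor} \label{cor-main}
For a layout with fixed routes, the following are equivalent.

\noindent (1) The starvation graph has no mixed cycle.

\noindent (2) Every subcritical modified network is stable under every
admission policy.

\noindent (3) No modified network is paradoxical.
\end{cor}

The mechanism is as follows. A regulator loaded with cross traffic
passes jobs at little more than their nominal rate, so it stores a
backlog. When its cross traffic is rejected, the backlog rushes into a
class $\ell$. This stops the classes below $\ell$ and starves classes
$j$ with $\ell\Rightarrow j$. If $j$ is at the station of $\ell$, the
server stays busy and its work is only rearranged. If $j$ is at another
station, that station loses capacity. A mixed cycle allows this loss to
be repeated on an ever larger scale.

Our proof of Theorem \ref{thm-paradox} uses a rework probability close
to one. Neither rework nor queue-dependent admission is needed for the
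layouts in the next theorem. They include all fixed-route layouts
without revisits, and all those with at most two classes per station.

\begin{thm} \label{thm-plain}
Consider a layout with fixed routes in which every station that some
route visits more than once serves only two classes.

\noindent (1) The unmodified network, with all jobs admitted, is stable
for all subcritical $\alpha$ and $m$ if and only if $\Gamma$ is acyclic.
If $\Gamma$ has a cycle, then $\liminf_{t\to\infty}\|Q(t)\|/t>0$ almost
surely for some subcritical rates.

\noindent (2) If $\Gamma$ has a cycle, there is a subcritical modified
network with $p=0$ that is stable when all jobs are admitted, and in
which $\liminf_{t\to\infty}\|Q(t)\|/t>0$ almost surely when the cross
traffic is removed.
\end{thm}

The restriction on revisits cannot simply be dropped from part (1). Take
the routes $1\to2\to3$ and $4\to5$, with $3\succ4\succ2$ at one station
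and $5\succ1$ at the other. The cycle $3\Rightarrow5\Rightarrow3$ is
mixed. However, class $3$ receives nothing while class $3$ or $4$ is
nonempty. At any subcritical rates, the fluid model therefore empties
these two classes first, and then classes $5$, $1$ and $2$ in turn. So
the unmodified network is stable.

\section{Fluid Network Model and Proofs of the Theorems}

We use the fluid model approach of Rybko and Stolyar (1992), Dai (1995)
and Dai and Meyn (1995). The first subsection adapts their arguments to
admission control.

\subsection{A Fluid Network Model with Admission Control}

Let $M={\rm diag}(m)$. A {\it fluid solution} consists of Lipschitz
functions $q$, $a$ and $T$, which represent the fluid levels, the
admitted input and the allocated service times. They satisfy
$a(0)=T(0)=0$ and
\begin{eqnarray}
&& q(t)=q(0)+a(t)-(I-P')M^{-1}T(t)\ge0, \label{f1}\\
&& 0\le\dot a\le\alpha,\qquad \dot T\ge0,\qquad
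   \sum_{k:\sigma(k)=j}\dot T_k\le1\ \mbox{ for all } j, \label{f2}\\
&& \sum_{\ell\in H_k}\dot T_\ell(t)=1\quad\mbox{if } q_k(t)>0. \label{f3}
\end{eqnarray}
Derivatives are taken at {\it regular} times, that is, times $t>0$ at
which all these functions are differentiable. At such a time,
$q_k(t)=0$ implies $\dot q_k(t)=0$.

A {\it schedule} divides a bounded time interval into finitely many
phases and names, for each phase, the classes whose arrivals are
rejected. A fluid solution follows the schedule if $\dot a_k$ equals $0$
or $\alpha_k$ accordingly. The queueing network follows it {\it at scale
$N$} if it applies the schedule with all durations multiplied by $N$.

\begin{lem} \label{lem-approx}
Fix a network, a compact set $S\subset\mathbb R_+^K$ and $\tau,\eta>0$.
There are constants $N_0$ and $c$ with the following property. If
$N\ge N_0$ and $Q(0)/N\in S$, then under any admission policy, with
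probability at least $1-c/N$, there is a fluid solution with $q(0)\in S$
and
$$\sup_{t\le\tau}\|Q(Nt)/N-q(t)\|\le\eta .$$
If the policy follows a fixed schedule at scale $N$, the same holds with
a fluid solution that follows the schedule.
\end{lem}

\noindent{\bf Proof:} Construct the network from independent Poisson
processes. One counts the offered jobs of each class. For each class and
each destination, another counts service completions as a function of
the allocated time. By Kolmogorov's inequality, with probability
$1-O(\zeta^{-2}N^{-1})$ all of them stay within $\zeta N$ of their means
on $[0,N\tau]$. It suffices to show that, for some small $\zeta$, the
conclusion holds on this event for all $N\ge1/\zeta$.

Otherwise there is a sequence of offending sample paths with
$\zeta\to0$. The scaled allocations are $1$-Lipschitz. The increment of
the scaled admitted input of class $k$ over $[s,t]$ lies between $0$ and
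$\alpha_k(t-s)+2\zeta$. So along a subsequence these functions and
$Q(N\cdot)/N$ converge uniformly. The limit starts in $S$, satisfies
(\ref{f1}) and (\ref{f2}), and follows the schedule if the paths do. It
satisfies (\ref{f3}) because, if $q_k(t)>0$, class $k$ is eventually
nonempty throughout a scaled neighborhood of $t$. Thus the limit is a
fluid solution, a contradiction. \QED

\begin{lem} \label{lem-stable}
If there is $\tau>0$ such that $q(\tau)=0$ for every fluid solution with
$\|q(0)\|\le1$, then the network is stable under every admission policy.
If this holds for the fluid solutions with $\dot a=\alpha$, then the
network is stable when all jobs are admitted.
\end{lem}

\noindent{\bf Proof:} Let $\|Q(0)\|\le N$ with $N$ large. By Lemma
\ref{lem-approx}, $\|Q(N\tau)\|\le N/4$ except with probability
$O(1/N)$. The fourth moment of $\|Q(N\tau)\|$ is $O(N^4)$. Hence
$E\|Q(N\tau)\|^2\le N^2/2$ for all $N\ge N_*$, where $N_*\ge1$ does not
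depend on the policy. Put $t_0=0$, $N_r=\max(\|Q(t_r)\|,N_*)$ and
$t_{r+1}=t_r+\tau N_r$. Conditioning on the past at $t_r$ gives
$EN_{r+1}^2\le EN_r^2/2+N_*^2$, so $EN_r^2$ is bounded. Also
$E\int_{t_r}^{t_{r+1}}\|Q(s)\|ds=O(EN_r^2)$ and $t_r\ge r\tau N_*$.
Therefore $L<\infty$. \QED

\subsection{Proof of Theorem \ref{thm-safe}}

As in the proofs of Dai and Weiss (1996) for FBFS and LBFS, we empty the
fluid network in stages. Here the stages are the components of $\Gamma$.

Let $\varepsilon=1-\max_j\rho_j$ and $G=(I-P)^{-1}$. For a fluid
solution with $\|q(0)\|\le1$, put
$$Z_j(t)=\sum_kq_k(t)G_{kj}.$$
This is the amount of class $j$ service completions still owed to the
fluid in the network. By (\ref{f1}) and (\ref{f2}),
$m_j\dot Z_j\le m_j\lambda_j-\dot T_j$. So (\ref{f3}) gives
\begin{equation} \label{eq-work}
\sum_{\ell\in H_k}m_\ell\dot Z_\ell\le-\varepsilon
\quad\mbox{whenever some class in $H_k$ is nonempty.}
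\end{equation}

We also need a decomposition of $Z_j$. Give each path the product of its
transition probabilities as weight, so that $G_{kj}$ is the total weight
of the paths from $k$ to $j$. For a set $F$ of classes and $\ell\in F$,
let $c_\ell(F,j)$ be the total weight of the paths from $\ell$ to $j$
that do not visit $F$ after their first vertex. If every path from $k$
to $j$ meets $F$, splitting at the last visit to $F$ gives
$G_{kj}=\sum_{\ell\in F}G_{k\ell}c_\ell(F,j)$. Consequently, if at a
regular time every path from a nonempty class to $j$ meets $F$, then
\begin{equation} \label{eq-cut}
Z_j=\sum_{\ell\in F}c_\ell(F,j)Z_\ell,\qquad
\dot Z_j=\sum_{\ell\in F}c_\ell(F,j)\dot Z_\ell .
\end{equation}
Let $c_*\in(0,1]$ be a lower bound for the finitely many positive
numbers $c_\ell(F,j)$.

Order the strongly connected components of $\Gamma$ so that arcs between
them point forward. Let $D$ be a component and $D^-$ the union of the
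earlier ones. Every arc into $D$ starts in $D\cup D^-$. By hypothesis,
$D$ lies within one station. Assume inductively that $Z_\ell(t)=0$ for
all $\ell\in D^-$ and $t\ge t_0$, where $t_0$ does not depend on the
fluid solution. Put $V=\sum_{j\in D}m_jZ_j$. We claim that at regular
times $t>t_0$ with $V(t)>0$,
\begin{equation} \label{eq-drift}
\dot V(t)\le-\frac{c_*\varepsilon\min_km_k}{2K\max_km_k}.
\end{equation}
We may suppose that $\dot V(t)>-\varepsilon/2$. Let
$$F=\{\ell:\ m_\ell\dot Z_\ell(t)\le-\varepsilon/(2K)\},$$
and note that $F\cap D^-=\emptyset$.

We first show that, for every nonempty class $k$, the set
$H_k\setminus D$ contains a member of $F$. If $H_k\cap D=\emptyset$,
this follows from (\ref{eq-work}). Otherwise $k$ is at the station of
$D$. Let $d$ be the lowest class of $D$. Every class above $d$ has an
arc to $d$, so $D\subset H_d\subset D\cup D^-$. If $k\in H_d$, then
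(\ref{eq-work}) applied to $H_d$ gives $\dot V\le-\varepsilon$, contrary
to our supposition. Hence $k\prec d$ and $D\subset H_k$. Then
$$\sum_{\ell\in H_k\setminus D}m_\ell\dot Z_\ell
  \le-\varepsilon-\dot V<-\varepsilon/2,$$
and one of these classes $\ell$ belongs to $F$.

Now take a path from a nonempty class $k$ to a class $j\in D$, and take
$\ell\in F\cap(H_k\setminus D)$. Since $\ell\notin D\cup D^-$, there is
no arc $\ell\Rightarrow j$. As $\ell=k$ or $\ell\succ k$, the path must
contain $\ell$. Thus (\ref{eq-cut}) holds for every $j\in D$, and in
particular $\dot Z_j\le0$. Some $j\in D$ has $Z_j>0$. For this $j$, some
$c_\ell(F,j)$ is positive, so
$\dot Z_j\le-c_*\varepsilon/(2K\max_km_k)$. This proves
(\ref{eq-drift}).

Since $V(t_0)$ is bounded uniformly over the fluid solutions, $V$
reaches zero by a fixed time and stays there. This completes the
induction. As $q\le Z$, Lemma \ref{lem-stable} applies. \QED

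\subsection{The Modified Fluid Network} \label{sec-reg}

From now on the routes are fixed, and $K$ counts the original classes.
We write $i\le j$ only when $i$ and $j$ are original classes on the same
route and $i$ is not after $j$. Intervals such as $[i,j]$ are taken
along that route, and $k-1$ denotes the class before $k$.

Every route has arrival rate one, and its jobs are always admitted.
Given $\beta_k>0$, $\varepsilon>0$, $R>1+\varepsilon$ and
$\kappa=1-p\in(0,1]$, we set
\begin{equation} \label{eq-par}
m_k=\kappa\beta_k,\qquad m_{k'}=\frac{\kappa}{R},\qquad
m_{k''}=\kappa,\qquad
\alpha_{k''}=\frac1\kappa\Big(1-\frac{1+\varepsilon}{R}\Big).
\end{equation}
A job visits $k$ on average $1/\kappa$ times. So class $k$ has load
$\beta_k$, and each regulator has traffic intensity $1-\varepsilon/R$.
For a fluid solution, define
$$x_k=q_k+q_{k'},\qquad z_k=\sum_{i\le k}x_i,\qquad
  d_k=\dot T_k/\beta_k,\qquad d_{k'}=R\dot T_{k'} .$$
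Thus $z_k$ is the fluid that has not yet finished operation $k$. We put
$z_{k-1}=0$ if $k$ is first on its route. Equation (\ref{f1}) gives
\begin{equation} \label{eq-z}
\dot z_k=1-d_k,\qquad \kappa\dot q_k=d_{k'}-d_k .
\end{equation}

Call regulator $k$ {\it open} while its cross traffic is rejected and
{\it closed} while it is admitted. Put $c_k=R$ in the first case and
$c_k=1+\varepsilon$ in the second. In either case $q_{k''}$ decreases at
rate at least $1/(R\kappa)$ until it is zero, and then stays zero. From
then on,
\begin{equation} \label{eq-reg}
d_{k'}\le c_k,\quad\mbox{with equality if } q_{k'}>0 .
\end{equation}
Suppose that all cross traffic queues are empty and that
$\sum_{j\in H_k}\beta_jc_j\le1-\gamma$ with $\gamma>0$. By (\ref{f3}),
(\ref{eq-z}) and (\ref{eq-reg}),
\begin{equation} \label{eq-clear}
\frac{d}{dt}\sum_{j\in H_k}\beta_jq_j\le-\frac\gamma\kappa
\quad\mbox{while this sum is positive.}
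\end{equation}
Once the sum has vanished, every $j\in H_k$ has $d_j=d_{j'}$, and
therefore
\begin{equation} \label{eq-server}
d_j\le c_j,\quad\mbox{with equality if } x_j>0 .
\end{equation}
This yields a version of the stabilization by regulators due to Humes
(1994), which Ye (2006) also used.

\begin{lem} \label{lem-closed}
If $(1+\varepsilon)\sum_{k:\sigma(k)=j}\beta_k<1$ at every original
station $j$, then the network (\ref{eq-par}) is subcritical, and it is
stable when all jobs are admitted.
\end{lem}

\noindent{\bf Proof:} Subcriticality is clear. Let $\|q(0)\|\le1$, with
all regulators closed. After a bounded time, (\ref{eq-server}) holds for
every original class. If then $z_k>0$ at a regular time, the last class
$i\le k$ with $x_i>0$ gives $\dot z_k=\dot z_i=-\varepsilon$. So $q$
vanishes after a bounded time, and Lemma \ref{lem-stable} applies. \QED

\subsection{Proof of Theorem \ref{thm-paradox}}

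The proof has three steps. We first show that an idealized controller
can always increase a certain workload. We then realize its moves in the
fluid network, and finally pass to the queueing network.

Take a shortest mixed cycle
$h_1\Rightarrow\cdots\Rightarrow h_n\Rightarrow h_1$, numbered so that
$\sigma(h_n)\ne\sigma(h_1)$. Indices are taken modulo $n$. Call these
classes {\it heavy} and the other original classes {\it light}, and
write $f=h_1$. Choose $k_r\prec h_r$ with $k_r\le h_{r+1}$ and
$h_r\notin[k_r,h_{r+1}]$. Minimality has two consequences.

\smallskip
\noindent (C1) The only heavy class $h$ with $f\Rightarrow h$ is $h_2$.
Any other arc would give a shorter cycle through $h_n$ and $f$.

\noindent (C2) A heavy class $h_r\in[k_n,f)$ is not at station
$\sigma(f)$. Indeed $h_n\Rightarrow h_r$, and the shorter cycle
$h_r,\dots,h_n$ cannot be mixed, so $\sigma(h_r)=\sigma(h_n)$.

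\medskip
\noindent{\bf Step 1: An idealized controller.} In this step we consider
only the classes that are heavy or upstream of a heavy class. A {\it
state} is a nonnegative vector $z$ on these classes that is
nondecreasing along each route. Let $w_f=1/2$, let $w_h=1$ for the other
heavy classes, and put
$$W(z)=\sum_{h\ {\rm heavy}}w_hz_h .$$
For a heavy class $h$, let $h^-$ be the preceding heavy class on its
route, and call $g_h=z_h-z_{h^-}$ the {\it gap} of $h$. If there is no
such class, we put $z_{h^-}=0$ and let $(h^-,h)$ consist of all classes
before $h$.

The {\it move} $(h,\tau)$ is allowed when $0<2n\tau<g_h$. It first
lowers $z_j$ to $z_{h^-}$ for all $j\in(h^-,h)$, which gives a state
$\tilde z$. It then produces the vector $y$ defined by
\begin{eqnarray}
&& y_j=\max\Big(\{\tilde z_j\}\cup
 \{\tilde z_i+\tau:\ i\prec h,\ i\le j,\ h\notin[i,j]\}\Big),
 \qquad j\ne h, \label{eq-move1}\\
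&& \sum_{j\ {\rm heavy},\ \sigma(j)=\sigma(h)}w_j(y_j-z_j)=0 .
 \label{eq-move2}
\end{eqnarray}
For $j\ne h$ we have $0\le y_j-\tilde z_j\le\tau$, and
$y_j>\tilde z_j$ implies $h\Rightarrow j$. Equation (\ref{eq-move2})
determines $y_h$, with $0\le z_h-y_h\le2(n-1)\tau$. It follows that
$y_h-y_{h-1}>\tau$. So $y$ is a state, and $h$ still has a positive gap.

A move increases $W$ if it raises a heavy class at a station other than
$\sigma(h)$, and otherwise leaves $W$ unchanged. Also, the move
$(h_r,\tau)$ adds $\tau$ to $z_{k_r}$, because
$h_r\notin[k_r,h_{r+1}]$ implies $k_r\notin(h_r^-,h_r)$.

\begin{lem} \label{lem-live}
From every state with $W(z)=1$, some finite sequence of moves increases
$W$.
\end{lem}

\noindent{\bf Proof:} Let $\Omega$ be the set of states with $W=1$ from
which no sequence increases $W$, and suppose that $\Omega$ is nonempty.
A given sequence of moves is allowed on an open set of states and acts
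continuously there. Hence $\Omega$ is closed. All coordinates are at
most $2$ on $\Omega$, so it is compact. Moves preserve $\Omega$, and on
$\Omega$ a move of $h$ changes no heavy coordinate outside station
$\sigma(h)$. All states below lie in $\Omega$.

\smallskip
(a) {\it If $g_h>0$, repeating an allowed move $(h,\tau)$ eventually
lowers $z_h$.} Let $h=h_r$. The move remains allowed as long as no heavy
coordinate changes. Each repetition adds $\tau$ to $z_{k_r}\le2$, so
some heavy coordinate must change. By (\ref{eq-move2}), $z_h$ then
falls.

\smallskip
(b) {\it From any state, any given heavy class can be brought to have a
positive gap.} Fix the starting state, and let $\mathcal P$ be the set
of heavy classes for which this is possible. It is nonempty because
$W=1$. If $h\in\mathcal P$, then by (a) the next heavy class on its
route, if there is one, is in $\mathcal P$. Now $z_h>0$ implies that $h$
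or an earlier heavy class on its route has a positive gap. So
$h\in\mathcal P$ whenever a state with $z_h>0$ can be reached. Finally,
if $h_r\in\mathcal P$, a move of $h_r$ makes
$z_{h_{r+1}}\ge z_{k_r}>0$. Hence $\mathcal P$ contains the whole cycle.

\smallskip
(c) {\it There are a state, a heavy class $h$ with
$\sigma(h)\ne\sigma(f)$ and $g_h>0$, and a class $i\prec h$ with
$i\le f$ and $h\notin[i,f]$, such that one of the following holds:}
\begin{center}
(I) $[i,f)$ contains no heavy class;\qquad
(II) $i\le f^-$, $\sigma(f^-)\ne\sigma(f)$ and $z_i=z_{f^-}$.
\end{center}
If $[k_n,f)$ contains no heavy class, take $h=h_n$ and $i=k_n$, and use
(b). Otherwise $\sigma(f^-)\ne\sigma(f)$ by (C2). Start from a state
that minimizes $z_{f^-}$ over $\Omega$. By (b) and (a), there is a
sequence of moves whose last move lowers $z_{f^-}$. By minimality, an
earlier move $(h,\tau)$ must have raised it, and so
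$\sigma(h)=\sigma(f^-)$. In that move,
$y_{f^-}=\tilde z_i+\tau=y_i$ for some $i\prec h$ with $i\le f^-$ and
$h\notin[i,f^-]$. The state $y$ has the required properties, with (II).

Condition (II) is preserved by moves of $h$, which add $\tau$ to $z_i$
and at most $\tau$ to $z_{f^-}$. It is also preserved by moves of $f$,
which leave $z_{f^-}$ unchanged and do not lower $z_i$. In both cases
(I) and (II), we have $z_i\ge z_{f^-}$ and $i\notin(h^-,h)$. So a move
$(h,\tau)$ with $\tau>g_f$ would raise $z_f$ and increase $W$. It
remains to make such a move allowed.

\smallskip
(d) Call the situation {\it exceptional} if $h^-=h_2$ and
$\sigma(h_2)=\sigma(f)$. In that case we may assume
\begin{equation} \label{eq-generic}
g_h-g_f/2\ne0 .
\end{equation}
For if this quantity is zero, use (a) to lower $z_h$ by some $\Delta>0$.
The coordinates $z_{h^-}$ and $z_f$ do not change. All weights at
station $\sigma(h)$ equal one, so $z_{f^-}$ rises by at most $\Delta$.
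Hence $g_h-g_f/2$ falls by at least $\Delta/2$.

Now repeat the move $(f,g_f/(4n))$, with the current value of $g_f$, for
as long as $g_f>0$. Along this sequence $\inf g_f=0$, since otherwise
$z_{k_1}$ would be unbounded. By (C1), the only heavy coordinates that
can change are $z_f$ and $z_{h_2}$. They change only if
$\sigma(h_2)=\sigma(f)$, and then $z_{h_2}+z_f/2$ is constant. So
outside the exceptional case $g_h$ does not decrease. In the exceptional
case $f^-\ne h_2$, because $h^-=h_2$ and $h\ne f$. Then $g_h-g_f/2$ is
constant. The constant is nonnegative because $g_h\ge0$ and
$\inf g_f=0$, and it is positive by (\ref{eq-generic}).

In both cases $g_h\ge\gamma$ along the sequence, for some $\gamma>0$.
Stop when $g_f<\gamma/(4n)$. The move $(h,\gamma/(4n))$ is then allowed
and increases $W$, a contradiction. \QED

By compactness, finitely many compact sets $S_1,\dots,S_\nu$ cover
$\{W=1\}$, each with a fixed sequence of moves that is allowed from all
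its states and ends with $W\ge1+3\eta$. Here $0<\eta\le1/4$. Let $b$
exceed every coordinate of every state met by these sequences.

\medskip
\noindent{\bf Step 2: Realization in the fluid network.} We replace each
move $(h,\tau)$ by two phases. In the first, of length $b$, the
regulators of the classes in $(h^-,h)$ are open. In the second, of
length $\tau$, the regulator of $h$ is open. All other regulators are
closed. This turns the $\nu$ sequences into schedules. Let $\tau_*$ be
their greatest length, and put $C=\max\{2,(K\tau_*+1)/\eta\}$.

In (\ref{eq-par}), take $R=4n$ and $\varepsilon=\kappa=\delta^2$, with
$\delta>0$ small. Take $\beta_k=\delta^2$ for light classes. For heavy
classes take $\beta_h=(1-\delta)w_h/s_h$, where $s_h$ is the total
weight of the heavy classes at $\sigma(h)$. For small $\delta$,
\begin{equation} \label{eq-slack}
(1-\delta)(1+\delta^2)+KR\delta^2\le1-\delta/2,
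\qquad R\beta_h>1\ \mbox{ for heavy } h .
\end{equation}
Lemma \ref{lem-closed} now gives subcriticality and part (1) of the
theorem.

Consider a fluid solution with $\|q(0)\|\le C$ that starts with $z$ in
one of the sets $S_1,\dots,S_\nu$ and follows the corresponding
schedule. Cross traffic queues do not grow, so
$\|q(t)\|\le C+K\tau_*$ throughout. We show that each pair of phases
carries out its move with error $O(\delta)$, uniformly over these
solutions. There are finitely many moves, they are Lipschitz maps, and
the inequalities $2n\tau<g_h$ hold with a uniform margin. So it suffices
to treat one move.

By (\ref{eq-clear}) and (\ref{eq-slack}), after an initial period of
length $O(\delta)$ in each phase, (\ref{eq-server}) holds for all
original classes, except for the classes $j\preceq h$ in the second
phase. During the initial period $z$ changes by $O(\delta)$. This
follows from (\ref{eq-z}), which gives
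$0\le\int_0^ud_j\le Ru+\kappa q_j(0)$ with time measured from the start
of the phase.

Now measure time from the end of the initial period. Relation
(\ref{eq-server}) says that $\dot z_j\ge1-c_j$, with equality when
$z_j>z_{j-1}$. Since $z_j\ge z_{j-1}$, the one-dimensional reflection
formula gives
\begin{equation} \label{eq-refl}
z_j(u)=\max\Big\{z_j(0)+(1-c_j)u,\
 \sup_{s\le u}\big[z_{j-1}(s)+(1-c_j)(u-s)\big]\Big\}.
\end{equation}
For a closed regulator, $1-c_j=-\delta^2$.

In the first phase, induction along each route in (\ref{eq-refl}) gives
$$z_j(u)=\max\{z_j(0)-(R-1)u,\ z_{h^-}(0)\}+O(\delta),
  \qquad j\in(h^-,h),$$
and $z_j(u)=z_j(0)+O(\delta)$ for all other $j$. By the choice of $b$,
the phase ends at $\tilde z+O(\delta)$.

In the second phase, consider the time before $x_h$ first vanishes. At
regular times in this period we have $q_h>0$. Otherwise $q_{h'}>0$ and
$d_h=d_{h'}=R>1/\beta_h$, which is impossible. Hence every $i\prec h$ is
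stopped, and $z_i(u)=z_i(0)+u$. Moreover, the station is fully busy, so
$$\beta_hd_h\ge1-(1+\varepsilon)\sum_{j\succ h}\beta_j\ge\beta_h,
\qquad
\sum_{j:\sigma(j)=\sigma(h)}\beta_j\dot z_j=\rho_{\sigma(h)}-1
 =O(\delta).$$
The first relation shows that $z_h$ is nonincreasing. Induction along
the routes in (\ref{eq-refl}) then gives (\ref{eq-move1}) up to
$O(\delta)$, with $u$ in place of $\tau$. The second relation gives
(\ref{eq-move2}) up to $O(\delta)$. In particular,
$$x_h(u)\ge g_h-(2n-1)u-O(\delta)\ge\tau-O(\delta)>0 .$$
So $x_h$ does not vanish during the phase, and the move is realized.

These formulas also show that $W\ge1-O(\delta)$ at all intermediate
times. Fix $\delta$ so small that all the fluid solutions under
consideration have $W\ge1/2$ throughout and $W\ge1+2\eta$ at the end.

\medskip
\noindent{\bf Step 3: Transience.} For a queue length vector $Q$, define
$z(Q)$ and $W(Q)$ by the same linear formulas as for fluid levels. Call
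$Q\ne0$ {\it good} if $\|Q\|\le CW(Q)$. From a good state with $W(Q)=N$,
a {\it round} consists of choosing a set $S_r$ that contains $z(Q)/N$
and following its schedule at scale $N$.

Apply Lemma \ref{lem-approx}, with a small enough tolerance, to each of
the compact sets $\{q:z(q)\in S_r,\ \|q\|\le C\}$. For large $N$, with
probability at least $1-c/N$, the network does not empty during the
round, and the round ends with
$$W\ge(1+\eta)N,\qquad \|Q\|\le(C+K\tau_*+1)N\le C(1+\eta)N .$$
The new state is then good, and we start another round. The probability
that some round fails is at most $\sum_{r\ge0}c/(N(1+\eta)^r)$, which is
less than one for large $N$.

Let $v(Q)$ be the supremum of the probability of never emptying from
$Q$, over all policies that reject only cross traffic, with $v(0)=0$.
Let $Q^*$ consist of a large number of jobs at the first regulator of a
route that contains a heavy class. Then $W(Q^*)\ge\|Q^*\|/2$, so $Q^*$
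is good, and we have shown that $v(Q^*)>0$.

We obtain a stationary policy by the standard argument of negative
dynamic programming (Strauch 1966). Uniformize the network, so that the
successive events (offered arrivals and potential service completions)
are independent and identically distributed. Conditioning on the first
event shows that, for $Q\ne0$, the value $v(Q)$ is at most the expected
value of $v$ after one event, when each admission decision is taken to
maximize $v$. So let the policy accept a cross traffic job exactly when
this does not lower $v$.

Under this policy, $v$ is a submartingale with values in $[0,1]$ along
the uniformized chain stopped at $0$. The chain started at $Q^*$
therefore never empties with probability at least $v(Q^*)$. The state
$Q^*$ can be reached from $0$ by a run of arrivals, so $0$ is transient.
Since every state leads to $0$, every state is transient. Hence
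$\|Q(t)\|\to\infty$ almost surely. \QED

\subsection{Proof of Theorem \ref{thm-plain}}

If $\Gamma$ is acyclic, Theorem \ref{thm-safe} applies. Otherwise take a
shortest cycle $h_1\Rightarrow\cdots\Rightarrow h_n\Rightarrow h_1$, and
call its classes heavy. Then $n\ge2$, and $h_r\Rightarrow h_s$ only if
$s=r+1$ modulo $n$. Let $k_r$ be the last class $k\le h_{r+1}$ with
$k\prec h_r$. Then $h_r\notin[k_r,h_{r+1}]$. We show that the heavy
classes form an approximate pseudostation in the sense of Hasenbein
(1997): they are rarely all in service together.

First, the heavy classes are at distinct stations. If two shared a
station, the higher would have an arc to the lower, so they would be
$h_r\succ h_{r+1}$. With $k_{r+1}$, this station has three classes, and
so no route visits it twice. Thus $h_r$ is not on the route of
$k_{r+1}$. This gives $h_r\Rightarrow h_{r+2}$, which is impossible.

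Call a class {\it fast} if it is neither heavy nor below a heavy class
in priority. We claim that every $j\in(k_r,h_{r+1})$ is fast. It is not
heavy, because $h_r\Rightarrow j$. Suppose that $j\prec h_s$. The choice
of $k_r$ excludes $s=r$. If also $s\ne r+1$, then
$h_s\Rightarrow h_{r+1}$, which is impossible. If $s=r+1$, the route
visits $\sigma(h_{r+1})$ twice, so that station has two classes and
$j=k_{r+1}$. But then $h_{r+2}\in[j,h_{r+1})$, although this interval
contains no heavy class. This proves the claim.

Give every route arrival rate one, and put $R=32n^2K^2$. Let the mean
service time be $1-1/(2n)$ for heavy classes, $1/R$ for fast classes,
and $1/(4nK)$ for the others. All traffic intensities are then at most
$1-1/(4n)$. For part (2), use these means as the $\beta_k$ in
(\ref{eq-par}), with $\kappa=1$ and $\varepsilon=1/(4n)$. By Lemma
\ref{lem-closed}, this modified network is subcritical and stable when
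all jobs are admitted. When the cross traffic is removed, the classes
$k'$ are just additional fast classes with mean $1/R$. So the following
argument proves linear growth in both parts.

Let $U(t)$ be the time in $[0,t]$ during which some fast class is
nonempty. A class above a fast class is fast, so some fast class is in
service during all this time. There are at most $2K$ fast classes, and
the strong law of large numbers gives $\limsup U(t)/t\le2K/R$ almost
surely.

Let $X_r$ be the number of jobs that have completed $k_r$ but not
$h_{r+1}$, and let $X=\min_rX_r$. For $X$ to increase, some class $k_r$
must complete a service while $X_{r-1}\ge1$. Class $h_r$ is empty while
$k_r$ is served, so the jobs counted by $X_{r-1}$ are then in fast
classes. Thus upward jumps of $X$ occur only while some fast class is
nonempty, and then with intensity at most $4n^2K$.

Let $B(t)$ be the time in $[0,t]$ during which all heavy classes are in
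service. During this time, $X$ jumps down with intensity at least one.
The number of downward jumps is at most $X(0)$ plus the number of upward
jumps. The strong law for counting processes with bounded intensities
gives
$$\limsup_{t\to\infty}\frac{B(t)}t\le4n^2K\cdot\frac{2K}R=\frac14
  \quad\mbox{almost surely.}$$
The heavy classes together receive at most $(n-1)t+B(t)$ units of
service time in $[0,t]$. Their total long-run completion rate is
therefore at most
$$\frac{n-3/4}{1-1/(2n)}<n ,$$
while demands for heavy services arrive at total rate $n$. Each job
accounts for at most $n$ outstanding demands. Hence
$\liminf\|Q(t)\|/t>0$ almost surely. \QED

\section{Discussion and Concluding Remarks}

For fixed routes, Corollary \ref{cor-main} answers the questions of
detection and remedy at the level of the layout. A layout is exposed to
the paradox, once regulators and rework are allowed, exactly when its
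starvation graph has a mixed cycle. The remedy is to choose priorities
without such a cycle. This is always possible, for instance by ranking
the routes and using FBFS within each, and the graph identifies all the
other choices that work. No estimate of an arrival rate or a service
time is needed.

The results have three limits. First, they concern stability. We do not
claim that the mean queue length is monotone in the arrival rates when
there is no mixed cycle. Second, the converse theorems choose the rates,
and Theorem \ref{thm-paradox} takes some traffic intensities and the
rework probability close to one. A layout with a mixed cycle may behave
well at the rates of a particular system. Third, we have no converse for
branching or merging routes. An exact criterion for such routes remains
open, as does one for unmodified re-entrant networks outside the scope
of Theorem \ref{thm-plain}.

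\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Andrews, M., Awerbuch, B., Fern\'andez, A., Leighton, T., Liu, Z.
and Kleinberg, J. (2001). Universal-stability results and performance
bounds for greedy contention-resolution protocols. {\it J. ACM} 48,
39--69.
\item Chen, H. and Yao, D. D. (1996). Stable priority disciplines for
multiclass networks. In {\it Stochastic Networks: Stability and Rare
Events}, Lecture Notes in Statistics 117, Springer.
\item Chen, H. and Zhang, H. (2000). Stability of multiclass queueing
networks under priority service disciplines. {\it Oper. Res.} 48, 26--37.
\item Cohen, J. E. and Kelly, F. P. (1990). A paradox of congestion in a
queuing network. {\it J. Appl. Probab.} 27, 730--734.
\item Dai, J. G. (1995). On positive Harris recurrence of multiclass
queueing networks: a unified approach via fluid limit models. {\it Ann.
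Appl. Probab.} 5, 49--77.
\item Dai, J. G. and Meyn, S. P. (1995). Stability and convergence of
moments for multiclass queueing networks via fluid limit models. {\it
IEEE Trans. Automat. Control} 40, 1889--1904.
\item Dai, J. G. and Vande Vate, J. H. (2000). The stability of
two-station multitype fluid networks. {\it Oper. Res.} 48, 721--744.
\item Dai, J. G. and Weiss, G. (1996). Stability and instability of
fluid models for reentrant lines. {\it Math. Oper. Res.} 21, 115--134.
\item Dumas, V. (1997). A multiclass network with non-linear,
non-convex, non-monotonic stability conditions. {\it Queueing Systems}
25, 1--43.
\item Gamarnik, D. and Katz, D. (2009). On deciding stability of
multiclass queueing networks under buffer priority scheduling policies.
{\it Ann. Appl. Probab.} 19, 2008--2037.
\item Hasenbein, J. J. (1997). Necessary conditions for global stability
of multiclass queueing networks. {\it Oper. Res. Lett.} 21, 87--94.
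\item Humes, C. (1994). A regulator stabilization technique:
Kumar--Seidman revisited. {\it IEEE Trans. Automat. Control} 39,
191--196.
\item Kumar, P. R. and Seidman, T. I. (1990). Dynamic instabilities and
stabilization methods in distributed real-time scheduling of
manufacturing systems. {\it IEEE Trans. Automat. Control} 35, 289--298.
\item Lin, C., Xu, M., Marinescu, D. C., Ren, F. and Shan, Z. (2003). A
sufficient condition for instability of buffer priority policies in
re-entrant lines. {\it IEEE Trans. Automat. Control} 48(7).
\item Lu, S. H. and Kumar, P. R. (1991). Distributed scheduling based on
due dates and buffer priorities. {\it IEEE Trans. Automat. Control} 36,
1406--1416.
\item Milchtaich, I. (2006). Network topology and the efficiency of
equilibrium. {\it Games Econom. Behav.} 57, 321--346.
\item Rybko, A. N. and Stolyar, A. L. (1992). Ergodicity of stochastic
processes describing the operation of open queueing networks. {\it
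Probl. Inf. Transm.} 28, 199--220.
\item Strauch, R. E. (1966). Negative dynamic programming. {\it Ann.
Math. Statist.} 37, 871--890.
\item Ye, H.-Q. (2006). A paradox for admission control of multiclass
queueing network with differentiated service. arXiv:math/0610784.
\item Zhao, F., Gurvich, I. and Hasenbein, J. (2023). A hierarchical
approach to robust stability of multiclass queueing networks.
arXiv:2303.17746.
\end{list}}

\end{document}
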